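# Semismooth Convergence versus Half-Plane Basins: Sharp Thresholds for Sixth Order, Jarratt-Like Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the continuity of the derivative can be dispensed with for three-step, sixth order Jarratt-like methods with real rational weights. Such a method converges locally at every regular semismooth solution if and only if all finite poles of its weights lie in $(-\infty,0]$. For strongly monotone semismooth equations in Hilbert space we find the exact threshold $\kappa^*$ for the condition number. Below it, convergence is superlinear. Above it, there is an equation in $\mathbb R^2$ or $\mathbb R^3$ on which the iteration is unbounded or undefined from every nearby starting point outside one hyperplane. Finally, every method of the class whose attraction basins for $x^2-1$ are the two half-planes has $\kappa^*\le 9/5$, and an explicit method attains this bound. Thus no member has both ideal basins and the local convergence range of Newton's method.

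**Keywords:** Jarratt-like methods; local convergence; semismooth equation; condition number; basin of attraction

**MSC:** 65J15; 65H10; 49J52; 37F10

## 1. Introduction

We are concerned with approximating a solution $\delta$ of

$$H(x)=0, \tag{1}$$

where $H:D\subseteq X\to Y$ and $X,Y$ are real Banach spaces. Newton's method does this with order two, and Jarratt's method [1] reaches order four with one more derivative. A further value of $H$ gives order six [2–4], through schemes of the form

$$\begin{cases}
y_n=x_n-\frac23u_n, & u_n=H'(x_n)^{-1}H(x_n),\\
z_n=x_n-G(T_n)u_n, & T_n=H'(x_n)^{-1}H'(y_n),\\
x_{n+1}=z_n-W(T_n)H'(x_n)^{-1}H(z_n).
\end{cases} \tag{2}$$

Throughout, a *method* is a scheme (2) whose weights $G,W$ are real rational functions satisfying the sixth order conditions

$$G(1)=W(1)=1,\qquad G'(1)=-\tfrac34,\qquad G''(1)=\tfrac94,\qquad W'(1)=-\tfrac32. \tag{3}$$

The *poles of the method* are the poles of $G$ and $W$ in $\mathbb C$. A weight is defined at an operator $T$ when its denominator, in lowest terms, is invertible at $T$.

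Sharma, Kumar and Argyros [5] studied three methods of Alzahrani et al. [4]. All three use $W(t)=-2+6/(1+t)$, and their first weights are as follows.

**Method-I:** $\;G(t)=\dfrac{12}{(1+t)^2}-\dfrac9{1+t}+\dfrac52.$

**Method-II:** $\;G(t)=\dfrac9{1+t}+\dfrac32(1+t)-\dfrac{13}2.$

**Method-III:** $\;G(t)=\dfrac{3t+1}{2(3t-1)}$, which is Jarratt's weight.

The study [5] has two aims. The first is to widen the class of equations for which convergence is guaranteed, and it reaches operators with a continuous first derivative. Related results assume conditions on the first derivative [6] or on derivatives up to the third [7]. The second aim is to select stable methods by drawing their basins, and here Method-III is found to be the best.

Newton's method sets a benchmark for each aim. It converges at regular semismooth solutions, where the derivative need not be continuous [8,9]. Its basins for $x^2-1$ are the two half-planes [10], and comparison with this picture has been proposed as a test for other methods [11]. We ask whether the methods (2) can reach these benchmarks.

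To see what is at stake, put $\sigma=\min\{p,0\}^2$ and consider the piecewise polynomial map

$$H(p,q)=\Big(p+p^3+27p^5,\ \min\big\{q+\sigma,\ (\tfrac13+\sigma^2)q+3\sigma\big\}\Big). \tag{4}$$

It is strongly monotone near $\delta=0$. Newton's method, Method-I and Method-II converge to $\delta$ at least quadratically from all nearby points. Yet Method-III produces an unbounded sequence from **every** nearby point with $p\ne0$ (Example 1).

The difference is decided by one number. For $t\in\mathbb C$, let $[1,t]$ be the segment from $1$ to $t$, and define

$$\kappa(t)=\frac{\max\{1,|t|\}}{\operatorname{dist}(0,[1,t])},\qquad \kappa^*=\min\{\kappa(t):t\text{ is a pole of the method}\}, \tag{5}$$

with $\min\emptyset=\infty$. Then $\kappa^*=\infty$ exactly when all poles lie in $(-\infty,0]$. We prove the following.

* A method converges locally at every regular semismooth solution if and only if $\kappa^*=\infty$.
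* For strongly monotone semismooth equations in Hilbert space with condition number $\kappa$, local convergence holds if $\kappa<\kappa^*$. If $\kappa>\kappa^*$, it can fail from almost every nearby point.
* Half-plane basins force $\kappa^*\le9/5$, and this constant is attained.

Secant methods [12] and quadrature variants of Newton's method [13] have been extended to semismooth equations. Kummer [8] gave a Lipschitz function, which is not semismooth, on which Newton's method fails arbitrarily near the root. Our examples differ in that they satisfy the hypotheses of the semismooth Newton theorem. The form of the rational maps obtained from root-finding methods on quadratics is described in [14], and Blaschke products occur among them [15]. We know of no earlier convergence criterion for (2) at semismooth solutions, or of a result relating such convergence to the basins.

Section 2 contains the convergence theorem, and Section 3 the examples that show it to be sharp. Section 4 treats the basins, and Section 5 concludes.

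## 2. Local Convergence Analysis

Write $U(\delta,\rho)$ for the open ball with center $\delta$ and radius $\rho$, and suppose that $U(\delta,\rho)\subseteq D$. From now on $H'(x)\in\mathcal L(X,Y)$ denotes the operator that the method uses at $x$. It may be a Fréchet derivative or a chosen generalized derivative.

### 2.1. Hypotheses and Auxiliary Estimates

We call $\delta$ a *regular semismooth solution* if the following two conditions hold for some $\rho,M,\beta>0$.

**(C1)** For $x,y\in U(\delta,\rho)$ and $\theta\in[0,1]$, we have $\|H'(x)\|\le M$, and $(1-\theta)H'(x)+\theta H'(y)$ has an inverse of norm at most $\beta$.

**(C2)** There are a positively homogeneous, $M$-Lipschitz map $h:X\to Y$ and a nondecreasing function $\xi$, with $\xi(s)\to0$ as $s\to0$, such that for $s=\|x-\delta\|<\rho$,

$$\|H(x)-h(x-\delta)\|\le\xi(s)s,\qquad \|H'(x)(x-\delta)-h(x-\delta)\|\le\xi(s)s.$$

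The hypotheses of [5] imply both conditions on a small ball, with $h=H'(\delta)$. So do the hypotheses of the Qi–Sun theorem [9] in $\mathbb R^N$: the map $H$ is locally Lipschitz and semismooth at its zero $\delta$, every matrix in the Clarke Jacobian $\partial H(\delta)$ is nonsingular, and $H'(x)\in\partial H(x)$. In that case (C2) holds with $h$ the directional derivative at $\delta$. Condition (C1) holds because $\partial H$ is upper semicontinuous with compact convex values.

Strong monotonicity with condition number $\kappa$ is expressed by the next condition.

**(C3)** $X=Y$ is a Hilbert space, and for some $\mu>0$, all $x\in U(\delta,\rho)$ and all $v\in X$,

$$\langle H'(x)v,v\rangle\ge\mu\|v\|^2,\qquad\|H'(x)\|\le\kappa\mu.$$

It implies (C1) with $M=\kappa\mu$ and $\beta=1/\mu$.

Set $G_1(t)=(G(t)-1)/(t-1)$. This function has the same finite poles as $G$.

**Lemma 1.** *Suppose that either*

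*(a) $\kappa^*=\infty$ and (C1) holds, or*

*(b) (C3) holds with $\kappa<\kappa^*$.*

*Then there is a constant $K$, depending only on the method and on $M\beta$, with the following property. For all $x,y\in U(\delta,\rho)$ the weights are defined at $T=H'(x)^{-1}H'(y)$, and $\|G_1(T)\|\le K$, $\|W(T)\|\le K$.*

**Proof.** Put $A=H'(x)$ and $B=H'(y)$. We have $\|T\|\le M\beta$. By partial fractions it suffices to bound

$$(T-tI)^{-1}=(B-tA)^{-1}A$$

for each pole $t$. In case (a) we have $t\le0$, so $(B-tA)/(1-t)$ is a convex combination of $A$ and $B$. This gives the bound $M\beta/(1-t)$.

In case (b), complexify $X$. For every unit vector $v$, the numbers $\langle Av,v\rangle/\mu$ and $\langle Bv,v\rangle/\mu$ lie in the compact set

$$\Omega=\{a\in\mathbb C:\operatorname{Re}a\ge1,\ |a|\le\kappa\}.$$

Suppose that $a$ and $ta$ both belong to $\Omega$. Then $\operatorname{Re}(a\zeta)\ge1$ for $\zeta\in[1,t]$, so $|a|\operatorname{dist}(0,[1,t])\ge1$. Also $|a|\max\{1,|t|\}\le\kappa$. Together these give $\kappa(t)\le\kappa$, contrary to $\kappa<\kappa^*$.

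Hence $d=\operatorname{dist}(\Omega,t\Omega)>0$, and $|\langle(B-tA)v,v\rangle|\ge\mu d$ for all unit $v$. By the Lax–Milgram lemma, $B-tA$ has an inverse of norm at most $1/(\mu d)$. The required bound is $\kappa/d$. □

At a semismooth solution, $T_n$ need not approach $I$. The next lemma shows that $(T_n-I)u_n$ is nevertheless small. The reason is that $y_n$ lies close to the ray from $\delta$ through $x_n$.

**Lemma 2.** *Assume (C1) and (C2). Let $s=\|x-\delta\|<\rho$ and $\beta\xi(s)\le\frac12$, and compute $u,y,T$ from $x$ by (2). Then*

$$\|x-u-\delta\|\le2\beta\xi(s)s,\qquad \|y-\delta\|\le\tfrac13\big(1+4\beta\xi(s)\big)s\le s, \tag{6}$$

$$\|(T-I)u\|\le(4+10M\beta)\,\beta\xi(s)s. \tag{7}$$

**Proof.** Take $\delta=0$, $A=H'(x)$ and $B=H'(y)$. The identities

$$x-u=A^{-1}(Ax-H(x)),\qquad 3y=x+2(x-u)$$

give (6). Since $u=3y-3(x-u)$ and $h(3y)=3h(y)$, we have

$$(B-A)u=3\big(By-h(y)\big)+\big(h(3y)-h(x)\big)+\big(h(x)-H(x)\big)-3B(x-u).$$

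The norms of the four terms are at most $\xi(s)s$ times $3$, $4M\beta$, $1$ and $6M\beta$, respectively. Applying $A^{-1}$ proves (7). □

### 2.2. Convergence of the Methods

With $K$ as in Lemma 1, define on $[0,\rho)$

$$g_1(s)=\tfrac13\big(1+4\beta\xi(s)\big),\qquad g_2(s)=\big(2+(4+10M\beta)K\big)\beta\xi(s),$$

$$g_3(s)=\big(1+K\beta(M+\xi(s))\big)g_2(s).$$

Since $g_3(s)\to0$ as $s\to0$, we may fix a radius $r\in(0,\rho)$ with $g_3(r)<1$. Then $2\beta\xi\le g_2\le g_3<1$ and $g_1<1$ on $[0,r]$.

**Theorem 1.** *Assume (C2) and one of the hypotheses (a), (b) of Lemma 1. For each $x_0\in U(\delta,r)$, the iterates (2) are well defined, stay in $U(\delta,r)$ and converge to $\delta$. With $s_n=\|x_n-\delta\|$, they satisfy*

$$\|y_n-\delta\|\le g_1(s_n)s_n,\qquad\|z_n-\delta\|\le g_2(s_n)s_n,\qquad s_{n+1}\le g_3(s_n)s_n. \tag{8}$$

*The convergence is superlinear, and at least quadratic if $\xi(s)=O(s)$.*

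**Proof.** Suppose that $s_n<r$. Lemma 2 gives the first estimate, and Lemma 1 then shows that the weights are defined at $T_n$. The second sub-step can be written as

$$z_n-\delta=(x_n-u_n-\delta)-G_1(T_n)(T_n-I)u_n,$$

so (6) and (7) give the second estimate. By (C2),

$$\|H(z_n)\|\le(M+\xi(s_n))\|z_n-\delta\|,$$

and the third estimate follows. Thus $s_{n+1}\le g_3(r)s_n$, and induction completes the proof. □

**Remark 1.**

(a) Methods I and II have the single pole $-1$. They therefore converge at every regular semismooth solution. Method-III has poles $-1$ and $\frac13$, so its threshold is $\kappa^*=3$.

(b) In dimension one, (6) and (7) imply that $T\to1$ as $x\to\delta$. Hence the proof applies to every method, and a counterexample needs at least two variables.

(c) We recall why (3) gives order six at a nonsingular solution of a smooth system. Normalize $H'(\delta)=I$, and put $s=\|x-\delta\|$ and $E=H''(\delta)(x-\delta)$. Then $H'(x)=I+E+O(s^2)$ and $T=I-\frac23E+O(s^2)$. Since $G$ differs from Jarratt's weight by $O((t-1)^3)$, the fourth order of Jarratt's method [1,2] gives $z-\delta=O(s^4)$. Finally $W(T)H'(x)^{-1}=I+O(s^2)$, so the new error is $O(s^6)$.

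## 3. Examples of Divergence

The construction divides the space into two half-spaces. From one of them, a step lands exactly on a half-axis in the other. From this half-axis, the point $y_n$ falls in a thin region where $T_n$ has an eigenvalue very close to a pole, and the next iterate is thrown far away.

The following scalar computation makes the two half-spaces alternate.

**Lemma 3.** *Let $f(p)=p+p^3+27p^5$ near $0$. One step of any method, applied to $f$ at $p$, produces*

$$y=\tfrac13p+O(p^3),\qquad z=6p^5+O(p^7),\qquad p_+=-6p^7+O(p^9).$$

**Proof.** Expansion gives

$$u=p-2p^3-102p^5+O(p^7),\qquad y=\tfrac13p+\tfrac43p^3+O(p^5),$$

$$T=1-\tfrac83p^2-\tfrac{368}3p^4+O(p^6).$$

By (3), $G(T)=1+2p^2+100p^4+O(p^6)$, so $z=p-G(T)u=6p^5+O(p^7)$. Also $W(T)/f'(p)=1+p^2+O(p^4)$ and $f(z)=z+O(p^{15})$. Hence $p_+=-p^2z+O(p^9)$. □

**Theorem 2.** *Let $t_*\notin(-\infty,0]$ be a pole of a method, and let $\kappa>\kappa(t_*)$. Put $\mathbb F=\mathbb R$ if $t_*$ is real and $\mathbb F=\mathbb C$ otherwise, and regard $X=\mathbb R\times\mathbb F$ as a real Euclidean space. There are $H:X\to X$ and $\rho_1>0$ with the following properties.*

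*(i) $H(0)=0$. The map $H$ is Fréchet differentiable everywhere and $C^\infty$ off $0$. It satisfies (C3) with the given $\kappa$ on all of $X$, and (C2) at $\delta=0$ with $\xi(s)=O(s)$.*

*(ii) Let $x_0=(p_0,q_0)$ with $0<|p_0|<\rho_1$. If the first step is defined, then all steps are defined and $\{x_n\}$ is unbounded. The first step is always defined when $p_0>0$.*

**Proof.** *Step 1. Construction.* Note that $t_*\ne1$ by (3). Fix a small $\varepsilon>0$. For real $\gamma$ put

$$\omega_0=\frac{2\gamma-6}{3(t_*-1)}-4.$$

Choose real numbers $\gamma,\lambda$ within $\varepsilon$ of $1$ such that

$$\omega_0\ne1,\qquad \omega_0-G(t_*)(\omega_0-1)\ne0,\qquad\lambda W(t_*)\ne1. \tag{9}$$

A condition that contains an infinite value of a weight is omitted. The expression in the middle is affine in $\omega_0$ and equals $1$ at $\omega_0=1$. Thus (9) excludes only finitely many values of $\gamma$ and $\lambda$.

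If $\gamma$ and $\lambda$ are close enough to $1$, there is a smooth, compactly supported $\Lambda:\mathbb F\to\mathbb F$ with $\|\Lambda'\|\le\varepsilon$ and

$$\Lambda(\eta)=1+(1-\lambda)\eta\ \text{ near }0,\qquad\Lambda(\eta)=\gamma+(1-\lambda)\eta\ \text{ near }6.$$

Indeed, take a cut-off that equals $1$ on $|\eta|\le7$ and has derivative at most $\varepsilon/2$. Add to it fixed compactly supported corrections multiplied by $\gamma-1$ and $1-\lambda$.

Next take a standard logarithmic cut-off, that is, a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$ and satisfies $|s\chi'(s)|\le\varepsilon$. Put

$$\Theta(\eta)=\chi(|\eta-6|)(\eta-6).$$

Then $\|\Theta'(\eta)-\chi(|\eta-6|)I\|\le\varepsilon$.

Let $f:\mathbb R\to\mathbb R$ be smooth, as in Lemma 3 near $0$, with $|f'-1|\le\varepsilon$ everywhere. Let $\sigma$ be a smooth positive function on $(-\infty,0)$ that equals $p^2$ near $0$ and satisfies $\sigma,|\sigma'|\le\nu$. The number $\nu\in(0,\varepsilon)$ is chosen in Step 2. Define $F(p,q)=(f(p),\psi(p,q))$, where

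$$\psi(p,q)=\begin{cases}\lambda q,&p\ge0,\\ \lambda q+\sigma\Lambda(q/\sigma)+\sigma\,(t_*-1+\sigma^2)\,\Theta(q/\sigma),&p<0,\end{cases} \tag{10}$$

and $\sigma=\sigma(p)$.

Finally, let $\zeta_0$ be the point of $[1,t_*]$ nearest to $0$. Put $\mu_0=|\zeta_0|\in(0,1]$ and $a=\bar\zeta_0/\mu_0$, so that $\operatorname{Re}(a\zeta)\ge\mu_0$ on $[1,t_*]$. Set

$$H=\operatorname{diag}(\mu_0,a)\,F.$$

*Step 2. Proof of (i).* The functions $\Lambda$ and $\Theta$ have compact support. Hence $\psi-\lambda q$ vanishes outside a region $p<0$, $|q|\le C_\varepsilon\sigma(p)$, and

$$|\psi-\lambda q|\le C_\varepsilon\sigma,\qquad|\partial_p\psi|\le C_\varepsilon|\sigma'|,$$

with $C_\varepsilon$ independent of $\nu$. Thus $F$ is smooth off $0$, and it is differentiable at $0$ with $F'(0)=\operatorname{diag}(1,\lambda)$. Since $\partial_q\psi$ is bounded, the same facts give

$$F(x)-F'(0)x=O(p^2),\qquad F'(x)x-F'(0)x=O(p^2).$$

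This proves (C2) with $h=H'(0)$ and $\xi(s)=O(s)$.

For $p<0$ we have $\partial_q\psi=\lambda+\Lambda'+(t_*-1+\sigma^2)\Theta'$. Choose $\nu$ with $C_\varepsilon\nu\le\varepsilon$. Then every $H'(x)$ is within $C\varepsilon$ of an operator

$$\operatorname{diag}(\mu_0,a\zeta),\qquad \zeta=1+\chi\cdot(t_*-1)\in[1,t_*],$$

where $\zeta=1$ if $p\ge0$, and $C$ depends only on $t_*$. This operator has monotonicity constant at least $\mu_0$ and norm at most $\max\{1,|t_*|\}$. For small $\varepsilon$,

$$\frac{\max\{1,|t_*|\}+C\varepsilon}{\mu_0-C\varepsilon}<\kappa,$$

which proves (C3).

The iteration (2) is the same for $H$ and $F$, so we work with $F$. Its derivative is block lower triangular. Consequently the first coordinates of the iterates follow Lemma 3, whatever the second coordinates are. We write $v=(v_p,v_q)$, and take $|p|$ small from now on.

*Step 3. A step from $(p,q)$ with $p>0$.* By Lemma 3, the points $x,y,z$ all have positive first coordinate. There $F=(f(p),\lambda q)$. Hence $T=\operatorname{diag}(1+O(p^2),1)$, the step is defined, and $z_q=0$. It follows that

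$$x_+=(p_+,0),\qquad p_+<0. \tag{11}$$

*Step 4. A step from $x=(p,0)$ with $p<0$.* Near $x$, formula (10) reads $\psi=q+p^2$. Therefore

$$A=F'(x)=\begin{pmatrix}f'(p)&0\\2p&1\end{pmatrix},\qquad u=\big(p+O(p^3),\,-p^2+O(p^4)\big),$$

$$y=\big(\tfrac13p+O(p^3),\ \tfrac23p^2+O(p^4)\big).$$

Thus $y_q/y_p^2=6+O(p^2)$. Near $y$, the function $\psi$ is therefore the polynomial

$$q+\gamma p^2+(t_*-1+p^4)(q-6p^2).$$

Its partial derivatives at $y$ are $\big(\frac23\gamma-4(t_*-1)\big)p+O(p^3)$ and $t:=t_*+y_p^4$. Hence

$$T=\begin{pmatrix}t_1&0\\b&t\end{pmatrix},\qquad t_1=1+O(p^2),\qquad b=(t_*-1)\,\omega_0\,p+O(p^3).$$

The poles form a finite set that is closed under conjugation, and $t\ne t_*$. So none of $t_1,t,\bar t$ is a pole when $|p|$ is small, and the step is defined.

Put $\omega=b/(t-t_1)=\omega_0p+O(p^3)$, and let $\ell(v)=v_q+\omega v_p$. Then $\ell(Tv)=t\,\ell(v)$. Since the weights have real coefficients,

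$$\ell(G(T)v)=G(t)\ell(v),\qquad\ell(W(T)v)=W(t)\ell(v).$$

Apply $\ell$ to the second sub-step, and use $z_p=O(p^5)$. We get

$$z_q=\big(\omega_0-G(t)(\omega_0-1)\big)p^2+O\big((1+|G(t)|)p^4\big). \tag{12}$$

Next, $F(z)=(O(p^5),\lambda z_q+O(p^{10}))$, so $\ell(A^{-1}F(z))=\lambda z_q+O(p^6)$. Applying $\ell$ to the third sub-step gives

$$q_+=(1-\lambda W(t))\,z_q+O\big((1+|W(t)|)p^6\big). \tag{13}$$

By (9), there is $c>0$ such that for $t\ne t_*$ near $t_*$,

$$|\omega_0-G(t)(\omega_0-1)|\ge c(1+|G(t)|),\qquad|1-\lambda W(t)|\ge c(1+|W(t)|).$$

At least one weight has a pole at $t_*$, and $|t-t_*|\le p^4$. Therefore (12) and (13) yield

$$|q_+|\ge c_1(1+|G(t)|)(1+|W(t)|)\,p^2\ge c_2\,p^{-2} \tag{14}$$

with positive constants $c_1,c_2$.

*Step 5. The orbit.* Choose $\rho_1$ so small that Steps 3 and 4 apply for $0<|p|<\rho_1$, and that $p_+/p\in(-\frac12,0)$ there. If $p_0<0$ and the first step is defined, then $p_1>0$. From the first positive $p_n$ onward, Steps 3 and 4 alternate by (11). All these steps are defined, and $0\ne p_n\to0$. By (14), every second iterate tends to infinity. □

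Theorems 1 and 2 combine into the following criterion.

**Corollary 1.** *A method converges locally at every regular semismooth solution if and only if all its poles lie in $(-\infty,0]$. Under (C2) and (C3), local convergence holds whenever $\kappa<\kappa^*$. For each $\kappa>\kappa^*$, there is an operator on $\mathbb R^2$ or $\mathbb R^3$ satisfying (C2) and (C3) for which it fails from almost every nearby starting point.*

**Example 1.** Return to the map (4). Take for $H'$ the derivative of the active branch, using the first branch at ties. Near $0$ the two Jacobians are close to $\operatorname{diag}(1,1)$ and $\operatorname{diag}(1,\frac13)$, so (C1) holds. Both branches vanish at $0$ and have locally Lipschitz derivatives. Hence (C2) holds with $h=(p,\min\{q,q/3\})$ and $\xi(s)=O(s)$. Newton's method converges at least quadratically by (6), and Methods I and II do so by Theorem 1.

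Now apply Method-III at $(p,q)$, with $p\ne0$ small. The first eigenvalue of $T$ is close to $1$. The second is one of

$$1,\qquad\tfrac13+y_p^4,\qquad(\tfrac13+p^4)^{-1},\qquad(\tfrac13+y_p^4)/(\tfrac13+p^4).$$

None of these equals $-1$ or $\frac13$, so every step is defined.

If $p>0$, then $y_q=q/3$. The points $x$ and $y$ use the same branch, and (11) holds.

If $x=(p,0)$ with $p<0$, the first branch is active at $x$. So $A,u,y$ are as in Step 4, and the second branch is active at $y$. We get $t=\frac13+y_p^4$ and $b=O(p^3)$. Thus $G(t)\sim27p^{-4}$, and (12) with $\omega_0=0$ gives $z_q\sim27p^{-2}$. The second branch is also active at $z$. Since $W(\frac13)=\frac52$,

$$q_+\sim\big(1-\tfrac52\cdot\tfrac13\big)z_q\sim\frac9{2p^2}.$$

As in Step 5, every orbit with $p_0\ne0$ small is unbounded.

**Remark 2.** Theorem 2 also limits what can be proved for smooth operators. Multiply the last two terms of (10) by $\vartheta(p/\tau)$, where $\vartheta$ is a fixed smooth cut-off that equals $1$ on $(-\infty,-1]$ and $0$ on $[-\frac12,\infty)$. For small $\tau>0$ the resulting operators are $C^\infty$, and they satisfy (C2) and (C3) with data independent of $\tau$. Step 4 still sends $(-4\tau,0)$ to a distance of at least a constant times $\tau^{-2}$.

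Hence for $\kappa>\kappa^*$, the data in (C2) and (C3) determine no invariant convergence ball, even among smooth operators. In particular, when $\kappa>3$, Method-III needs further information such as the modulus of continuity used in [5]. Methods I and II do not.

## 4. Basins of Attraction

We now apply a method to $P(x)=x^2-1$ on $\mathbb C$, which is the first test problem of [5]. By affine invariance this covers all quadratics with distinct roots. One step is the rational map

$$R(x)=z-W(t)\frac{z^2-1}{2x},\qquad z=x-G(t)\frac{x^2-1}{2x},\qquad t=\frac23+\frac1{3x^2}. \tag{15}$$

Let $\mathcal A(\pm1)$ be the sets of points whose orbits under $R$ tend to $\pm1$. Let $\Pi$ be the open right half-plane, and put $\Gamma=i\mathbb R\cup\{\infty\}$.

The map $R$ is real and odd, so $R(\Gamma)\subseteq\Gamma$. The basins are open and disjoint, and $\mathcal A(-1)=-\mathcal A(1)$. By Remark 1(c), $R(x)-1=O((x-1)^6)$. Moreover, (15) shows that

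$$\text{if }x\ne0,\infty\text{ is a pole of }R,\text{ then }t(x)\text{ is a pole of the method.} \tag{16}$$

The following method will turn out to be extremal.

**Method-IV:** $\;G(t)=\dfrac{3t+1}{2(3t-1)},\qquad W(t)=\dfrac2{9t-5}+\dfrac2{3t+1}.$

These weights satisfy (3). The method shares its first two sub-steps with Method-III, and its third is

$$x_{n+1}=z_n-2\Big[\big(9H'(y_n)-5H'(x_n)\big)^{-1}+\big(3H'(y_n)+H'(x_n)\big)^{-1}\Big]H(z_n).$$

**Theorem 3.** *Suppose that $\mathcal A(1)$ contains a dense subset of $\Pi$. Then $\mathcal A(\pm1)=\pm\Pi$, and the method has a pole in $[\frac59,\frac23)$. Consequently*

$$\kappa^*\le\tfrac95.$$

*Equality forces $R$ to be the map $w\mapsto w^6$ in the coordinate $w=(x-1)/(x+1)$. Method-IV has $\mathcal A(\pm1)=\pm\Pi$ and $\kappa^*=\frac95$.*

**Proof.** The open set $\mathcal A(-1)$ misses $\Pi$ and is dense in $-\Pi$. If the open set $R(\Pi)$ were not contained in $\Pi$, it would meet $-\Pi$, and hence $\mathcal A(-1)$. Then $\Pi$ would meet $\mathcal A(-1)$ as well. Therefore $R(\Pi)\subseteq\Pi$.

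In the coordinate $w$, the map $R$ becomes a rational map $S$ that preserves the unit disc and the unit circle. So $S$ is a finite Blaschke product, and it has a zero of order at least six at $0$. Thus $|S(w)|\le|w|^6$ in the disc, which gives $\mathcal A(\pm1)=\pm\Pi$.

If $a_j$ are the zeros of $S$, counted with multiplicity, then

$$\frac d{d\theta}\arg S(e^{i\theta})=\sum_j\frac{1-|a_j|^2}{|e^{i\theta}-a_j|^2}\ge6. \tag{17}$$

Hence $S(e^{i\theta})=1$ for some $\theta\in(0,\pi/3]$. The corresponding point $x=i\cot(\theta/2)$ is a pole of $R$. By (16),

$$t=\tfrac13\big(2-\tan^2(\theta/2)\big)\in\big[\tfrac59,\tfrac23\big)$$

is a pole of the method. Therefore $\kappa^*\le1/t\le\frac95$.

If $\deg S>6$, then (17) is strict, and we may take $\theta<\pi/3$. If $\deg S=6$, then $S=\pm w^6$ because $S$ is real, and the minus sign allows $\theta=\pi/6$. So equality requires $S=w^6$.

For Method-IV, put $x=\coth\varphi$ with $\varphi>0$, and $c=\cosh2\varphi$. Then

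$$u=\frac1{\sinh2\varphi},\qquad t=\frac{3c+1}{3(c+1)},\qquad G(t)=1+\frac1{2c},\qquad W(t)=\frac{4c(c+1)}{4c^2-1}.$$

It follows that

$$z=\coth\varphi-\frac1{\sinh2\varphi}-\frac1{\sinh4\varphi}=\coth4\varphi.$$

Using $(c+1)\tanh\varphi=\sinh2\varphi$ and $\sinh6\varphi=(4c^2-1)\sinh2\varphi$, we obtain

$$W(t)\frac{z^2-1}{2x}=\frac{\sinh2\varphi}{\sinh4\varphi\,\sinh6\varphi}=\coth4\varphi-\coth6\varphi.$$

Thus $R(x)=\coth6\varphi$. Since $w=e^{-2\varphi}$, we have $S(w)=w^6$ on $(0,1)$, and hence identically. The poles of Method-IV are $-\frac13$, $\frac13$ and $\frac59$, so $\kappa^*=\frac95$. □

The rational map obtained here is the classical principal Padé iteration of order six for the sign function [16]. Method-IV realizes it within the class (2).

Stability is also commonly judged by whether all critical orbits converge to the roots. This test, too, is incompatible with $\kappa^*=\infty$.

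**Corollary 2.** *Suppose that all poles of a method lie in $(-\infty,\frac59)$. This holds for Methods I–III, and for every method that converges locally at all regular semismooth solutions. Then some nonempty open subset of $\Pi$ misses $\mathcal A(1)$. Moreover, $R$ has a critical point whose orbit converges to neither root.*

**Proof.** The first assertion follows from Theorem 3. By (16), all poles of $R$ lie on $\Gamma$, because $x^2=1/(3t-2)<0$ when $t<\frac59$.

Suppose that $\Gamma$ contains no critical point. Then $R:\Gamma\to\Gamma$ is a covering. Counting the preimages of $\infty$ shows that it has $\deg R$ sheets, so $R^{-1}(\Gamma)=\Gamma$. The connected set $R(\Pi)$ therefore avoids $\Gamma$, and it contains $1$. Hence $R(\Pi)\subseteq\Pi$.

The Schwarz lemma now gives $\Pi\subseteq\mathcal A(1)$, contrary to the first assertion. So $\Gamma$ contains a critical point, and its orbit stays in $\Gamma$. □

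Table 1 applies these results to specific methods.

**Table 1.** Thresholds and basins.

| Method | Poles | $\kappa^*$ | Converges at every regular semismooth solution | Half-plane basins |
|---|---|---|---|---|
| Method-I, Method-II | $-1$ | $\infty$ | yes | no |
| Polynomial weights, as in [3] | none | $\infty$ | yes | no |
| Method-III | $-1,\ \frac13$ | $3$ | no | no |
| Jarratt's $G$ with $W=2/(3t-1)$, as in [2] | $\frac13$ | $3$ | no | no |
| Method-IV | $-\frac13,\ \frac13,\ \frac59$ | $\frac95$ | no | yes |

## 5. Conclusions

Within the class (2)–(3), each of the two aims of [5] can be carried as far as Newton's method. Methods I and II converge at every regular semismooth solution, and Method-IV has half-plane basins on quadratics. No member achieves both, since half-plane basins limit the admissible condition number to $9/5$, and this constant is best possible.

For each member, formula (5) gives the exact threshold for strongly monotone semismooth equations. The borderline value $\kappa=\kappa^*$ is not treated here. Method-III, which the basin pictures in [5] favor, is the only one of the three methods studied there whose convergence theorem does not extend to all regular semismooth solutions.
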